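# Reproducing the Fully Aggregated Model in Convex Federated Learning with Many Devices: Near-Tight Deterministic Bit Bounds and the Gain from Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantization and lazy aggregation reduce the uplink traffic of federated learning, but they move the trained model away from the one that full aggregation would produce. We ask how much communication is needed to keep this deviation small. There are $M$ devices with convex $L$-smooth losses on $\mathbb R^d$. The server must reproduce the result of $K$ gradient steps of size $1/L$, to within $\delta$ times a known bound on the initial distance to a minimizer. Broadcasts and local computation are free. For $M\ge2$, $d\ge3$, $K\ge8$ and $\delta$ below an absolute constant, every deterministic protocol uploads $\Omega(Md\min\{K,1/\delta\})$ bits in the worst case, whatever its messages contain. When $K\le M/\delta$, a deterministic selection rule with adaptive quantization attains this bound up to logarithmic factors. In the same regime, random sampling needs only $\tilde O(\min\{MK,\,M+(M^2K/\delta^2)^{1/3}\})$ uploads of $\tilde O(d)$ bits, which can be polynomially less. In high dimension, this count is nearly optimal among protocols that compute each upload from one gradient evaluation. Without convexity, and for $d\ge4$ and large $K$, deterministic protocols need $\Omega(MKd)$ bits even for a small constant $\delta$.

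## I. Introduction

Federated learning (FL) trains one model on data held by many devices [1], and the uplink is often its bottleneck. Two remedies are common. Lazy aggregation lets a device stay silent while its last message remains useful [2], [3]. Adaptive quantization varies the precision of the messages [4], [5]. AQUILA, due to Zhao et al. [6], combines the two under a distinctive objective: it chooses the precision to minimize a bound on the *model deviation*, the distance from the model obtained when no device skips. Its authors also argue for deterministic selection over random sampling.

Model deviation is a natural measure of what compression loses. When training stops early, or the loss has many minimizers, a guarantee on the loss does not say which model is returned. However, [6] bounds the deviation of a single round. This leaves two questions. How many bits are needed to control the deviation of a whole run? Can a deterministic rule do so as cheaply as sampling?

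We study both for $K$ steps on convex smooth losses, with relative deviation $\delta$ and free broadcasts. The contributions are as follows.

- **A lower bound for all deterministic protocols.** They need $\Omega(Md\min\{K,1/\delta\})$ bits when $M\ge2$, $d\ge3$, $K\ge8$ and $\delta$ is small (Theorem 2). No restriction is placed on quantizers, triggers, error feedback or local training. For non-convex losses, $d\ge4$ and large $K$, the bound becomes $\Omega(MKd)$ at constant $\delta$ (Corollary 1).
- **A nearly matching protocol.** For $K\le M/\delta$, our protocol TRAIL attains the convex bound up to logarithmic factors (Theorem 1). Beyond $1/\delta$ steps, its cost grows only polylogarithmically with $K$.
- **A separation from sampling.** For $K\le M/\delta$, sampling can be polynomially cheaper than every deterministic protocol (Theorem 3 and Corollary 2). In high dimension, adding triggers cannot reduce its number of gradient uploads by more than a logarithmic factor (Theorem 4).

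## II. Background and Related Works

Device $m$ holds $f_m:\mathbb R^d\to\mathbb R$, and $f=\frac1M\sum_m f_m$. The *fully aggregated run* is
$$\theta^{k+1}=\theta^k-\tfrac1L\nabla f(\theta^k).\tag{1}$$

**Assumption 1.** Each $f_m$ is convex and has an $L$-Lipschitz gradient. The function $f$ has a minimizer $\theta^*$ with $\|\theta^0-\theta^*\|\le R$.

The quantities $\theta^0,L,R,K,\delta$ are public, and $0<\delta\le1/3$. We rescale so that $L=R=1$. Put
$$G=\max_m\|\nabla f_m(\theta^0)\|,\qquad \Lambda=\log\big(dMK(1+G)/\delta\big).$$
The notation $\tilde O$ hides powers of $\Lambda$.

**Definition 1 (Protocol).** A protocol has $N$ rounds, where $N$ is arbitrary but does not depend on the losses. In each round, the server broadcasts a point and all earlier uploads. Each device then stays silent or uploads a bit string. Its action may depend on its entire loss, the broadcasts and a public random seed. The server's points and final output $\hat\theta$ depend only on the uploads and the seed. The protocol is *deterministic* if it ignores the seed.

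**Definition 2 (Faithfulness and cost).** A protocol is *$\delta$-faithful* if, on every instance, $\|\hat\theta-\theta^K\|\le\delta$ with probability at least $2/3$. An upload costs its length plus $\lceil\log_2(MN)\rceil$ bits naming its sender and round. Silence and broadcasts are free.

The header prevents unlimited information from being sent through timing alone.

**Definition 3 (Gradient protocol).** In a gradient protocol, the content of an upload is determined by the public history, the seed, and $(f_m(x),\nabla f_m(x))$ at the current broadcast point $x$. The decision to upload is unrestricted.

LAQ, AQUILA and the two protocols below are gradient protocols. Only Theorem 4 assumes this restriction.

**Related works on deviation and communication cost.** The analyses of LAG, LAQ and 3PC control the loss or the gradient norm [2], [3], [7]. Differential quantization keeps a single worker on the unquantized trajectory, with one message per step [8]. Ahn et al. bound the distance between two optimization runs under inexact oracles, without a communication budget [9]. Parallel-in-time solvers compute the iterates of (1) with the aim of reducing running time [10].

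For minimization, Tsitsiklis and Luo [11] and Korhonen and Alistarh [12] prove bit lower bounds that are logarithmic in the accuracy. Ghadiri et al. treat regression and linear programming [13]. Woodworth and Srebro separate deterministic from randomized oracle complexity for finite sums [14]. Table I summarizes the comparison.

**Table I. Previous guarantees and the present results.**

| Work | Quantity controlled | Communication lower bound |
|---|---|---|
| LAG, LAQ, 3PC [2], [3], [7] | Loss or gradient norm | None |
| AQUILA [6] | Loss, gradient norm, one-round deviation | None |
| [11], [12] | Loss | Bits, logarithmic in accuracy |
| [14] | Loss | Oracle calls |
| This paper, deterministic | Deviation after $K$ steps | Bits, linear in $\min\{K,1/\delta\}$ |
| This paper, randomized | Deviation after $K$ steps | Gradient uploads |

Several tools are borrowed. Our deviation estimate follows the a posteriori analysis of implicit time stepping by Nochetto, Savaré and Verdi [15]. Replacing one affine lower model at a time comes from dual coordinate ascent and MISO [16], [17]. The sampling estimator is that of SVRG [18]. Lemma 4 is a many-party relative of the deterministic hardness of gap equality [19]. Theorem 4 uses smoothed maxima [20] and hidden random directions [14].

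## III. Device Selection with Bounded Model Deviation

### A. The fully aggregated run

A convex $1$-smooth function satisfies [21, Thm. 2.1.5]
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|\nabla f(y)-\nabla f(x)\|^2.\tag{2}$$
Adding (2) to its version with $x$ and $y$ exchanged gives
$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\|\nabla f(x)-\nabla f(y)\|^2.$$
Hence $x\mapsto x-\nabla f(x)$ is nonexpansive. In particular, $\|\theta^k-\theta^*\|\le1$, and $\gamma_k=\|\nabla f(\theta^k)\|^2$ is nonincreasing.

**Lemma 1.** *Let $\mathcal D(k,a)=f(\theta^k)-f(\theta^a)-\langle\nabla f(\theta^a),\theta^k-\theta^a\rangle$. For $a\le k$,*
$$\mathcal D(k,a)\le(k-a)(\gamma_a-\gamma_k),\qquad\text{and}\qquad\sum_{i\ge0}4^i\gamma_{2^i}\le4.\tag{3}$$

*Proof.* Inequality (2) gives $f(\theta^i)-f(\theta^{i+1})\ge(\gamma_i+\gamma_{i+1})/2$. Thus each term of
$$\mathcal D(k,a)=\sum_{i=a}^{k-1}\big[f(\theta^{i+1})-f(\theta^i)+\langle\nabla f(\theta^a),\nabla f(\theta^i)\rangle\big]$$
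is at most $\gamma_a-\gamma_k$.

Taking $y=\theta^*$ in (2) gives
$$\|\theta^{k+1}-\theta^*\|^2\le\|\theta^k-\theta^*\|^2-2\big(f(\theta^k)-f(\theta^*)\big).$$
Since $f(\theta^k)-f(\theta^*)\ge\frac12\sum_{i\ge k}\gamma_i$, summing gives $\sum_k(k+1)\gamma_k\le1$. The indices $2^{i-1}<k\le2^i$ contribute at least $4^i\gamma_{2^i}/4$ to this sum. ∎

### B. Quantization level

Let $\mathcal Q_\varrho(v)$ round each coordinate of $v$ to the nearest multiple of $2\varrho/\sqrt d$. Then $\|\mathcal Q_\varrho(v)-v\|\le\varrho$, and it suffices to send
$$\big\lceil\log_2\big(3+\sqrt d\,\|v\|_\infty/\varrho\big)\big\rceil\tag{4}$$
bits per coordinate. The server reads this level from the message length.

We will use quantized gradients as slopes of lower bounds, which requires a little curvature. Set $\mu=\delta/(6K)$ and replace each $f_m$ by
$$(1-\mu)f_m+\tfrac\mu2\|\cdot-\theta^0\|^2.$$
The new losses are $1$-smooth and $\mu$-strongly convex. Their average is minimized at a proximal point of $\theta^0$ for the original $f$, so Assumption 1 still holds.

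Along the original run, the gradient changes by at most $3\mu$. By nonexpansiveness, the two fully aggregated runs differ by at most $\delta/2$ up to step $K$. For the rest of this section, $f_m$ and $\theta^k$ refer to the modified problem.

Device $m$ keeps an affine function $\ell_m$. Its slope $q_m$ is public and initially zero, and its intercept is private. To *upload at $x$ with tolerance $\eta$*, the device sends $\Delta=\mathcal Q_\varrho(\nabla f_m(x)-q_m)$ with $\varrho=\sqrt{\mu\eta/8}$. It then sets
$$q_m\leftarrow q_m+\Delta,\qquad \ell_m(z)\leftarrow f_m(x)-\eta/16+\langle q_m,z-x\rangle.\tag{5}$$
Since $\varrho^2/(2\mu)=\eta/16$, strong convexity gives $\ell_m\le f_m$. Write $\ell$ and $q$ for the averages over devices.

### C. Device selection criterion

A polled device skips exactly when
$$f_m(x)-\ell_m(x)\le\eta.\tag{6}$$
Every other outcome makes measurable progress.

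**Lemma 2.** *Fix $c\in\mathbb R^d$ and $0<\tau\le M/4$. Put $x=c-\tau q$ and $V=\ell(c)-\tau\|q\|^2/2$. Suppose device $m$ has gap $\Gamma=f_m(x)-\ell_m(x)>\eta$. Then $\|\nabla f_m(x)-q_m\|^2\le2\Gamma$, and its upload increases $V$ by at least $\Gamma/(2M)$.*

*Proof.* The first claim holds because $f_m-\ell_m$ is nonnegative and $1$-smooth. Consequently,
$$\|\Delta\|^2\le(\sqrt{2\Gamma}+\varrho)^2\le25\Gamma/8.$$
The number $V$ is the minimum of $\ell(z)+\|z-c\|^2/(2\tau)$, attained at $x$. The upload adds an affine function with slope $\Delta/M$ and value $(\Gamma-\eta/16)/M$ at $x$. The minimum therefore rises by
$$\frac{\Gamma-\eta/16}{M}-\frac{\tau\|\Delta\|^2}{2M^2}\ge\Big(\frac{15}{16}-\frac{25}{64}\Big)\frac\Gamma M\ge\frac{\Gamma}{2M}.\qquad∎$$

**Algorithm 1: TRAIL (trajectory reproduction by affine innovations, lazily).**

Let $n$ be the least power of two with $n\ge12/\delta$, and let $x^0=\theta^0$.

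1. For $k=0,\dots,\min\{n,K\}$, all devices upload at $x^k$ with tolerance $n^{-4}$, and the server sets $x^{k+1}=x^k-q$. If $K\le n$, output $x^K$ and stop.
2. Cut each range $[2^i,2^{i+1})$ with $n\le2^i<K$ into $n$ equal blocks. Number the blocks $j=1,\dots,J$. Block $j$ is $[t_{j-1},t_j)$ and has length $\tau_j$. Set $c_0=x^n$ and $\eta_j=1/(n^2J\tau_j)$.
3. For each $j$ in turn, poll the devices cyclically, one per round, at the current point $x=c_{j-1}-\tau_jq$. Use (5) and (6) with $\eta=\eta_j$. After $M$ consecutive skips, set $c_j=x$.
4. Output $c_j$ for the largest $j$ with $t_j\le K$.

**Theorem 1.** *Under Assumption 1, if $K\le M/\delta$, then TRAIL is $\delta$-faithful. It makes*
$$O\big(M\min\{K,\ \delta^{-1}\log(2+K\delta)\}\big)$$
*uploads, each costing $O(d\Lambda)$ bits.*

*Proof.* In step 1, each gradient error is at most $n^{-2}$, so $\|x^k-\theta^k\|\le1/n$ for $k\le n$. This gives the required accuracy when $K\le n$. Assume now that $K>n$.

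We have $\tau_1=1$, $\tau_j\le\tau_{j+1}\le2\tau_j$ and $\tau_j<K/n\le M/4$. Each block ends, by Lemma 2 and the bound $V\le f(c_{j-1})$.

Let $\ell^j$ be the average model at the end of block $j$, and let $g_j$ be its slope. Index $0$ refers to the end of step 1. For $j\ge1$,
$$c_j=c_{j-1}-\tau_jg_j,\qquad f(c_j)-\ell^j(c_j)\le\eta_j.$$
The second inequality also holds for $j=0$ with $\eta_0=n^{-2}$. Moreover, (3) gives $\sqrt{\gamma_n}\le2/n$, so $\|g_0\|\le4/n$.

*Deviation.* Let $\tilde\ell^j\le f$ be the average of the tangents to $f$ at $\theta^a$ over $a\in[t_{j-1},t_j)$. Its slope $\tilde g_j$ satisfies $\theta^{t_j}=\theta^{t_{j-1}}-\tau_j\tilde g_j$. By (3),
$$f(\theta^{t_j})-\tilde\ell^j(\theta^{t_j})\le\tilde\eta_j:=\tau_j(\gamma_{t_{j-1}}-\gamma_{t_j}).$$
Telescoping within each dyadic range gives $\sum_j\tau_j\tilde\eta_j\le4/n^2$.

Put $e_j=c_j-\theta^{t_j}$. Since both affine functions lie below $f$,
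$$\langle g_j-\tilde g_j,e_j\rangle=(\ell^j-\tilde\ell^j)(c_j)+(\tilde\ell^j-\ell^j)(\theta^{t_j})\ge-\eta_j-\tilde\eta_j.$$
Square the identity $e_{j-1}=e_j+\tau_j(g_j-\tilde g_j)$ and sum. As $\sum_{j\ge1}\tau_j\eta_j=n^{-2}$,
$$\|e_j\|^2+\sum_{l=1}^{j}\tau_l^2\|g_l-\tilde g_l\|^2\le\frac{1+2+8}{n^2}=\frac{11}{n^2}.\tag{7}$$
Within a block in range $i$, the reference moves at most $(2^i/n)\sqrt{\gamma_{2^i}}\le2/n$. The output is therefore within $6/n\le\delta/2$ of the modified run, and within $\delta$ of the original one.

*Uploads.* The total increase of $V$ in block $j$ is
$$I_j=(\ell^j-\ell^{j-1})(c_{j-1})+\tfrac{\tau_j}2\big(\|g_{j-1}\|^2-\|g_j\|^2\big).$$
Its first term is at most $\eta_{j-1}$, and $\sum_j\tau_j\eta_{j-1}\le3/n^2$. Summation by parts gives
$$\sum_j\tau_jI_j\le\frac3{n^2}+\frac12\|g_0\|^2+\frac12\sum_{1\le j<J}(\tau_{j+1}^2-\tau_j^2)\|g_j\|^2.$$
Only the last block of each range $i$ contributes to the final sum. Its contribution is
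$$3\tau_j^2\|g_j\|^2\le6\tau_j^2\|g_j-\tilde g_j\|^2+6\cdot4^i\gamma_{2^i}/n^2.$$
By (3) and (7), these contributions total at most $90/n^2$. Hence $\sum_j\tau_jI_j\le56/n^2$, and Lemma 2 yields
$$\sum_{\text{uploads in step 3}}\frac\Gamma\eta\le2M\sum_j\frac{I_j}{\eta_j}\le112MJ.\tag{8}$$
Every summand on the left exceeds $1$. Since $J=n\lceil\log_2(K/n)\rceil$, the upload bound follows.

*Bits.* In step 3, Lemma 2 and (8) bound the ratio of the innovation norm to $\varrho$ by $4\sqrt{112MJ/\mu}$. In step 1, innovations have norm at most $G+2$, and $1/\varrho=n^2\sqrt{8/\mu}$. Thus the level (4) is always $O(\Lambda)$. There are $O(n+M^2J)$ rounds, so headers also have $O(\Lambda)$ bits. ∎

**Remark (Compared to AQUILA).** Both methods send deterministically quantized innovations at a level chosen by the device. AQUILA tests the size of the innovation, whereas (6) tests the gap of a lower model. This gap bounds the accumulated deviation in (7) and pays for the uploads in (8).

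## IV. Theoretical Limits of Deterministic Protocols

### A. The convex case

Each device will hold $n$ vectors. A clock coordinate presents them one after another, all in the same $d-2$ coordinates. A further coordinate accumulates the norms of their averages. Thus the final model records whether the devices agree or cancel, and a deterministic protocol cannot decide this cheaply.

Fix an integer $1\le n\le K/8$, and set
$$\kappa=\frac1{4K},\qquad w=\frac1{8n},\qquad A=\frac{w\sqrt\kappa}4,\qquad\varepsilon=\frac1{\sqrt K}.$$
Let device $m$ hold $u_{m,1},\dots,u_{m,n}\in\mathbb R^{d-2}$, each of norm at most $1$. On *window $j$*, where $(j-1)w\le1-s\le jw$, put
$$p_m(s)=A\sin^2\!\big(\pi(1-s)/w\big)\,u_{m,j}.$$
Outside the windows, put $p_m(s)=0$. Define the Huber function and the cone
$$H(v)=\max_{\|g\|\le2A}\{\langle g,v\rangle-\|g\|^2/2\},\qquad\mathcal C=\{(r,y):\|y\|\le\varepsilon r\}.$$
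For $(s,r,y)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$, let
$$f_m(s,r,y)=\frac\kappa2s^2+\frac14H\big(y-p_m(s)\big)+\frac18\operatorname{dist}^2\big((r,y),\mathcal C\big).\tag{9}$$
Start at $\theta^0=(1,0,0)$, and write $\theta^k=(s^k,r^k,y^k)$.

**Lemma 3.** *The losses (9) satisfy Assumption 1 with $G\le1$, and are $0.6$-smooth. If $\bar u_j=\frac1M\sum_mu_{m,j}$ and $S=\frac1n\sum_j\|\bar u_j\|$, then*
$$r^K\ge\frac{S}{147456\,n},\qquad r^k\le\frac{S}{128\,n}\quad\text{for all }k.\tag{10}$$

*Proof.* The curve $p_m$ is continuously differentiable, with $\|p_m'\|\le\pi A/w\le\sqrt\kappa$. Its derivative is $2\pi^2A/w^2$-Lipschitz.

For $\|g\|\le2A$, the function $\kappa s^2/2-\langle g,p_m(s)\rangle/4$ has second derivative at least $\kappa-\pi^2A^2/w^2>0$ almost everywhere. The first two terms of (9) together are therefore a maximum of convex functions. The third term is convex as well.

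The map $\nabla H$ is the projection onto the ball of radius $2A$. By the chain rule, $H(y-p_m(s))$ is $(1+5\kappa)$-smooth. So $f_m$ has smoothness at most $\kappa+(1+5\kappa)/4+1/4\le0.6$. Finally, $f_m\ge0=f_m(0)$ and $\nabla f_m(\theta^0)=(\kappa,0,0)$.

*The clock.* The Huber term contributes at most $\pi A^2/(2w)\le\kappa/10$ in absolute value to $\partial_sf$. By induction, for $k<K$,
$$0.7\le s^k\le1,\qquad\kappa/2\le s^k-s^{k+1}\le2\kappa.$$
The clock passes all windows by step $K$. Afterwards $s^{k+1}=(1-\kappa)s^k$, so it never returns.

Each window contains at most $2K/n$ iterates. Its middle half, where $\sin^2\ge1/2$, contains at least $\lfloor K/(8n)\rfloor\ge K/(16n)$ iterates. These have indices at most $K-2$, because $1-s^k\ge k/(8K)$ for $k\le K$. With $\bar p^k=\frac1M\sum_mp_m(s^k)$, we obtain
$$\sum_{k\le K-2}\|\bar p^k\|\ge\frac{KAS}{32},\qquad\sum_{k\ge0}\|\bar p^k\|\le2KAS.\tag{11}$$

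*The other coordinates.* For $r\ge0$, the squared distance in (9) equals $(\|y\|-\varepsilon r)_+^2/(1+\varepsilon^2)$. If also $\|y^k\|\le A$, every Huber term is quadratic at $\theta^k$. In that case,
$$y^{k+1}=\beta_ky^k+\tfrac14\bar p^k,\qquad r^{k+1}=r^k+\frac{\varepsilon(\|y^k\|-\varepsilon r^k)_+}{4(1+\varepsilon^2)},\tag{12}$$
for some $\beta_k\in[1/2,3/4]$. These recursions preserve $r^k\ge0$ and $\|y^k\|\le A$, so they hold for all $k$.

The first recursion gives $\sum_k\|y^k\|\le\sum_k\|\bar p^k\|$. By (11), $r^k\le\varepsilon KAS/2$ for every $k$.

It also gives $\|\bar p^k\|\le4(\|y^k\|+\|y^{k+1}\|)$. Hence $Y=\sum_{k<K}\|y^k\|\ge KAS/256$. Since $r^k$ is nondecreasing,
$$r^K\ge\frac\varepsilon8\big(Y-K\varepsilon r^K\big),\qquad\text{so}\qquad r^K\ge\frac{\varepsilon Y}9.$$
Substituting $\varepsilon KA=1/(64n)$ proves (10). ∎

Let $d'=d-2$ and $M'=2\lfloor M/2\rfloor$. Each of the first $M'$ devices receives a tuple $u_m=(u_{m,j})_j$ from the cube
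$$\mathcal U=\{\pm1/\sqrt{d'}\}^{nd'}.$$
If $M$ is odd, the last device receives zero vectors.

**Lemma 4.** *Let $M\ge2$ and $B\le10^{-18}M'nd'$. Every product set $\mathcal A_1\times\dots\times\mathcal A_{M'}\subseteq\mathcal U^{M'}$ of density at least $8^{-B}$ contains an input with $S\ge1/2$ and an input with $S\le10^{-4}$.*

*Proof.* Let $\mathcal A_m$ have density $e^{-h_m}$, so that $\sum_mh_m\le3B$.

We use McDiarmid's inequality [22]. If a function $F$ of $t$ independent variables changes by at most $1$ when one variable changes, then $\Pr(F\le\mathbb EF-a)\le e^{-2a^2/t}$ for $a\ge0$. Let $F$ be the Hamming distance from a uniform $v\in\mathcal U$ to $\mathcal A_m$, and take $a=\mathbb EF$. This gives $\mathbb EF\le\sqrt{nd'h_m/2}$.

Let $a_m(v)$ be a nearest point of $\mathcal A_m$. Then $\|a_m(v)-v\|^2=4F/d'$, and Jensen's inequality gives
$$\frac1{M'}\sum_m\frac{\mathbb E\|a_m(v)-v\|}{\sqrt n}\le\Big(\frac{24B}{M'nd'}\Big)^{1/4}\le10^{-4}.\tag{13}$$
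By the Cauchy–Schwarz inequality, $S$ is $n^{-1/2}$-Lipschitz as a function of $(\bar u_j)_j$.

First take $u_m=a_m(v)$. If all these tuples equalled $v$, we would have $S=M'/M\ge2/3$. Thus (13) gives $\mathbb ES\ge1/2$.

Next take $u_m=a_m((-1)^mv)$. The targets $(-1)^mv$ are uniform and sum to zero. Thus (13) gives $\mathbb ES\le10^{-4}$.

In each case, some $v$ gives the required input. ∎

**Theorem 2.** *Let $M\ge2$, $d\ge3$, $K\ge8$ and $\delta\le10^{-6}$. Every deterministic $\delta$-faithful protocol spends*
$$\Omega\big(Md\min\{K,1/\delta\}\big)$$
*bits on some instance that satisfies Assumption 1 with $G\le1$. The implied constant is absolute.*

*Proof.* Take $n=\min\{\lfloor K/8\rfloor,\lfloor10^{-6}/\delta\rfloor\}$. Let $B$ be the largest cost over the instances (9) with inputs in $\mathcal U^{M'}$.

Concatenate the uploads with their headers, and mark the last bit of each upload. This encodes a transcript by at most $B$ symbols from a four-letter alphabet. There are therefore at most $8^B$ transcripts, and one of them arises from a set of inputs of density at least $8^{-B}$.

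This set is a product. Indeed, the transcript determines all broadcasts, and each device's consistency with it is then a condition on its own input alone.

Suppose $B\le10^{-18}M'nd'$. Lemma 4 gives two inputs with this transcript, and hence with the same output. By (10), one has $r^K>3.3\cdot10^{-6}/n$ and the other has $r^K<0.8\cdot10^{-6}/n$. These values differ by more than $2\delta$, a contradiction. ∎

**Remark (Tightness).** Under the hypotheses of both Theorems 1 and 2, the optimal deterministic bit cost is $Md\min\{K,1/\delta\}$, up to a factor $O(\Lambda\log(2+K\delta))$. In particular, for $\delta\le1/K$, no deterministic method improves on quantized full aggregation by more than a logarithmic factor.

### B. The non-convex case

The convergence analysis of [6] allows non-convex losses. For that class, even a constant deviation rules out savings of the kind in Theorem 1.

**Corollary 1.** *Drop convexity from Assumption 1. Let $M\ge2$, $d\ge4$ and $\delta<1/8$, and let $K$ exceed an absolute constant. Every deterministic $\delta$-faithful protocol spends $\Omega(MKd)$ bits on some instance.*

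*Proof.* We work with $R=4$, which is equivalent by scaling. Use (9) in dimension $d-1$, with horizon $K'=\lfloor K/2\rfloor$ and $n=\lfloor K'/8\rfloor$.

Put $r_0=10^{-6}/n$. Let $\chi(r)=r_0^2\sin^2(\pi(r-r_0)/(4r_0))$ on $[r_0,3r_0]$, extended by constants on both sides. Introduce a coordinate $z$ with $z^0=0$, and add
$$\big(\cos z-\chi(r)\sin z\big)/16$$
to every loss. This term is $0.15$-smooth, so the losses remain $1$-smooth. A global minimizer is $(s,r,y,z)=(0,3r_0,0,\pi-\arctan r_0^2)$, which is within distance $4$ of the start.

If $S\le10^{-4}$, then (10) and induction show that $r^k<r_0$ and $z^k=0$ for all $k$.

Now suppose $S\ge1/2$. The update
$$z\mapsto z+\big(\sin z+\chi(r)\cos z\big)/16$$
is increasing in $z$ and preserves $[0,\pi]$. The added term therefore gives only nonnegative increments to $r$. The proof of the lower bound in (10) is unaffected, so $r^k\ge3r_0$ for $k\ge K'$.

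From then on, $z^{k+1}\ge1.05z^k+r_0^2/32$ whenever $z^k\le1$, and $[1,\pi]$ is invariant. Hence $z^k\ge1$ after $O(\log K)$ further steps. For large $K$, this gives $z^K\ge1$.

The two final models differ by at least $1>2\delta R$. The transcript argument of Theorem 2 now gives $\Omega(Mnd)=\Omega(MKd)$ bits. ∎

## V. Random Sampling and Discussion

### A. An upper bound

**Theorem 3.** *Under Assumption 1, if $K\le M/\delta$, there is a randomized $\delta$-faithful gradient protocol that makes*
$$O\big(\min\{MK,\ M\log(2K)+(M^2K/\delta^2)^{1/3}\}\big)$$
*uploads, each costing $O(d\Lambda)$ bits.*

*Proof.* Devices send $\hat g_m(x)=\mathcal Q_\varrho(\nabla f_m(x))$ with $\varrho=\delta/(11K)$. The server starts at $x^0=\theta^0$ and sets $x^{k+1}=\Pi(x^k-v^k)$, where $\Pi$ projects onto the ball of radius $2$ around $\theta^0$.

This ball contains the reference run. Local gradients on it have norm at most $G+2$, which gives the bound on bits. Averaging over all devices at every step gives deviation at most $K\varrho$ with $MK$ uploads. It remains to obtain the second term of the minimum.

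*Protocol.* Let $t_0$ be the least power of two with $t_0\ge\max\{2,1/(\delta\sqrt M)\}$. For $k<t_0$, average over all devices. Cut each later range $[2^i,2^{i+1})$ into blocks whose length $\tau$ is the largest power of two with
$$\tau\le\min\{2^i,(M\delta^24^i)^{1/3}\}.$$
Regard $\{t_0-1\}$ as block zero. Each block is then between one and two times as long as its predecessor.

At the start of a block, draw $a$ uniformly from the preceding block, and collect $\hat g_m(x^a)$ from every device. At step $k$ of the block, draw
$$\nu=12+\lceil4096\,\tau^2/(\delta^24^i)\rceil$$
devices $m_1,\dots,m_\nu$ independently and uniformly. Set
$$v^k=\frac1M\sum_m\hat g_m(x^a)+\frac1\nu\sum_{l=1}^\nu\big(\hat g_{m_l}(x^k)-\hat g_{m_l}(x^a)\big).$$
Stop at step $K$ and output $x^K$.

*Deviation.* Put
$$e^k=x^k-\theta^k,\qquad E_k=\frac1M\sum_m\|\nabla f_m(x^k)-\nabla f_m(\theta^k)\|^2,\qquad Z=\max_{k\le K}\mathbb E\|e^k\|^2.$$
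Applying (2) to each device gives
$$\|e^k-\nabla f(x^k)+\nabla f(\theta^k)\|^2\le\|e^k\|^2-E_k.$$
Given the past, the mean of $v^k$ is within $\varrho$ of $\nabla f(x^k)$. Its variance is zero for $k<t_0$. For later steps, insert $\nabla f_m(\theta^k)$ and $\nabla f_m(\theta^a)$ and use (2) again. The variance is at most
$$\frac4\nu\big(E_k+E_a+2\mathcal D(k,a)+4\varrho^2\big).$$
Therefore
$$\mathbb E\|e^{k+1}\|^2\le\mathbb E\Big[\|e^k\|^2-E_k+\frac{E_k+E_a}3+\frac{8\mathcal D(k,a)}\nu\Big]+2\varrho\sqrt Z+3\varrho^2,\tag{14}$$
where the two fractions are absent for $k<t_0$.

Because $a$ is uniform, the sum of $\mathbb EE_a$ over a block is at most twice the sum of $\mathbb EE_k$ over its predecessor. So the $E$-terms in any initial partial sum of (14) have a nonpositive total.

Write block $j$ as $[t_{j-1},t_j)$, with $t_{-1}=t_0-1$. By (3), its $\mathcal D$-terms total at most
$$\frac{\delta^24^i}{256}\big(\gamma_{t_{j-2}}-\gamma_{t_j}\big).$$
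Within range $i$, these differences sum to at most $2\gamma_{2^{i-1}}$. By (3), all the $\mathcal D$-terms together total at most $\delta^2/8$. Hence
$$Z\le\delta^2/8+2K\varrho\sqrt Z+3K\varrho^2.$$
It follows that $Z\le\delta^2/4+10K^2\varrho^2\le\delta^2/3$. Markov's inequality proves faithfulness.

*Uploads.* A block costs at most $M+\tau\nu=O(M+\tau)$ uploads. Range $i$ has at most $1+2(2^i/(M\delta^2))^{1/3}$ blocks. The initial steps cost $M\min\{K,t_0\}=O(M+(M^2K/\delta^2)^{1/3})$. The total is
$$O\big(M\log(2K)+(M^2K/\delta^2)^{1/3}+K\big).$$
The last term is at most the second, since $K\le M/\delta$. ∎

Theorems 2 and 3 give the following separation.

**Corollary 2.** *Under Assumption 1, let $d\ge3$, $10^6\le K\le M^{1/3}$ and $\delta=1/K$. Deterministic $\delta$-faithful protocols need $\Omega(MKd)$ bits in the worst case, while a randomized one uses $O(Md\Lambda\log K)$ bits.*

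### B. Optimality among gradient protocols

**Theorem 4.** *Let $K\le M/\delta$, and let $d$ exceed a fixed polynomial in $M,K,N$. Every $N$-round gradient protocol that is $\delta$-faithful under Assumption 1 makes*
$$\Omega\big(\min\{MK,\ M+(M^2K/\delta^2)^{1/3}\}\big)$$
*uploads for some instance and seed.*

*Proof.* Fix an integer $1\le n\le K/128$. In this proof, set
$$\kappa=\frac1{2K},\qquad w=\frac1{64n},\qquad s_j=1-8jw,\qquad b=\frac{w\sqrt\kappa}2.$$
Note that $\kappa\le w/4$. For $m\le M$ and $j\le n$, give $u_{m,j}$ its own block of $d'$ coordinates. Draw its entries there independently and uniformly from $\{\pm1/\sqrt{d'}\}$. These $Mn$ vectors are orthonormal.

Let $h_m(s,y)$ be the maximum of the *floor* $\kappa s^2/2+2b(\|y\|-2)_+$ and the affine *pieces*
$$\kappa s^2/2-\kappa(s-s_j)^2/2+2b^2-b\langle u_{m,j},y\rangle,\qquad j=1,\dots,n.$$
Set $f_m(x)=\min_z\{h_m(z)+\|z-x\|^2/2\}$ and $\theta^0=(1,0)$. Each $f_m$ is convex and $1$-smooth, and is minimized at $0$.

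For $x=(s,y)$, write the minimizing $z$ as $(\sigma,v)$. Then $\nabla f_m(x)=x-z\in\partial h_m(z)$. Thus there are convex weights $\lambda_0,\dots,\lambda_n$ on the active terms, and a number $\xi\ge0$, such that
$$s-\sigma=\kappa\Big(\lambda_0\sigma+\sum_{j\ge1}\lambda_js_j\Big),\qquad(1+\xi)v=y+b\sum_{j\ge1}\lambda_ju_{m,j}.\tag{15}$$
Also $\|y-v\|\le2b$, and $\xi=0$ if $\|v\|<2$.

*Locality.* Suppose piece $j$ is active. Comparison with the floor gives $\|v\|\le4+2b$, so $\|y\|\le5$.

Suppose also that $\langle u_{m,j},y\rangle\ge-b/4$. By (15), the same bound holds for $v$. Comparison with the floor then gives $|\sigma-s_j|\le1.1w$, and (15) gives
$$|s-s_j|\le2w.\tag{16}$$
For any $s$, at most one index $j$ satisfies (16).

*The reference run.* Here $\|z\|\le\|\theta^k\|\le1$, so $\xi=0$. The quantity $Y^k_{m,j}=\langle u_{m,j},y^k\rangle$ starts at zero and increases by $b\lambda_j/M$ at each step.

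For $s\in[1/2,1]$, (15) gives $\kappa/3\le s-\sigma\le\kappa$. Hence $s^k\in[1/2,1]$ for $k\le K$, and $s^K\le5/6<s_n-w$. For each $j$, at least $T=K/(128n)$ steps therefore have $|s^k-s_j|\le w/4$.

At such a step, (16) excludes all other pieces, and $\kappa(\sigma-s_j)^2/2\le b^2/2$. Either $\lambda_j=1$, or the floor is active. In the second case, $\langle u_{m,j},v\rangle\ge3b/2$, so $Y^k_{m,j}\ge b/2$. In all cases,
$$Y^K_{m,j}\ge\beta:=b\min\{1/2,T/M\}.\tag{17}$$

*What the protocol learns.* Fix the seed, and fix one of the $2^{MN}$ patterns specifying who uploads in each round. Simulate the protocol with that pattern. When device $m$ uploads at $(s,y)$, reveal $u_{m,j}$ for the index satisfying (16), if there is one. Compute the upload after deleting all pieces whose vectors remain unrevealed.

Given the simulated history, the unrevealed vectors are still independent and uniform. Consider a broadcast or output point with $\|y\|\le5$, and a vector $u$ unrevealed at that time. Hoeffding's inequality gives
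$$\Pr\big(|\langle u,y\rangle|>\beta/2\big)\le2e^{-d'\beta^2/200}.$$
Take a union bound over all patterns, the $N+1$ points and the $Mn$ vectors. For a $d'$ polynomial in $M,K,N$, none of these events occurs, with probability at least $0.9$.

Since $\beta/2\le b/4$, locality then shows that every deleted piece is inactive. Deleting inactive pieces changes neither the value nor the gradient. By induction on rounds, the real run equals the simulation for its own pattern.

Suppose the protocol always makes at most $Mn/2$ uploads. At least $Mn/2$ vectors remain unrevealed. An output with $\|y\|>5$ has error at least $4$. For any other output, (17) bounds the squared error below by
$$\frac{Mn}2\cdot\frac{\beta^2}4\ge c\min\Big\{\frac M{Kn},\frac K{Mn^3}\Big\},\tag{18}$$
with an absolute constant $c>0$.

Choose $n=\lfloor c'\min\{K,(K/(M\delta^2))^{1/3}\}\rfloor$ for a small absolute constant $c'$, and suppose $n\ge1$. Since $K\le M/\delta$, we have $n\le c'/\delta$, and (18) exceeds $\delta^2$. Averaging over the seed gives an instance with failure probability at least $0.9$. So more than $Mn/2$ uploads are needed.

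It remains to prove the bound $\Omega(M)$, which also covers $n=0$. Take
$$f_m(x)=\|x\|^2/2-\sqrt M\langle u_m,x\rangle,\qquad\theta^0=0,$$
with one hidden vector per device, drawn as above. Then $\theta^K=\theta^*=M^{-1/2}\sum_mu_m$. An upload by device $m$ reveals only $u_m$. The same argument, with $\beta=M^{-1/2}$, shows that $M/2$ uploads leave squared error at least $1/8>\delta^2$. ∎

### C. Discussion

A deterministic protocol must allow for the possibility that unreported errors point in the same direction. Lemma 4 shows that no short message, however it is computed, can exclude this. Sampling makes the errors independent. For worst-case model deviation, this reverses the preference for deterministic selection expressed in [6].

The results concern uplink cost with exact local gradients. TRAIL polls devices sequentially and may use many more than $K$ rounds. We have not optimized the constants or run experiments, and the bounds do not predict performance on particular datasets.

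## VI. Conclusions and Future Work

For convex smooth losses, small $\delta$ and $K\le M/\delta$, reproducing the fully aggregated model deterministically costs $Md\min\{K,1/\delta\}$ bits up to logarithmic factors, provided $M\ge2$, $d\ge3$ and $K\ge8$. Lazy aggregation with adaptive quantization attains this cost, and sampling can be polynomially cheaper. Two questions are not settled here: the bit cost when $K>M/\delta$, and the bit cost of randomized protocols with unrestricted messages.
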